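# Graded Noise Removes Spurious Local Minima in Unknown View Tomography of Generic Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adversarial and maximum likelihood methods for unknown view tomography minimize nonconvex losses, and their recovery guarantees concern the global minimizer. We show that all other stationary points can be removed, for both the Wasserstein loss and the marginalized likelihood. It suffices to add strong enough Gaussian noise, with a prescribed frequency profile, to the measured and the generated projections. Projected gradient descent on the population loss then recovers the object from every initialization in the search set. The result holds at every finite resolution and every measurement noise level, on bounded sets of objects whose first two moments are quantitatively nondegenerate. In 2D, the angle density is positive and bandlimited and is learned jointly with the image. Its first four harmonics must be known to a fixed accuracy, or else be found by restarts whose number is independent of the resolution and the noise. For 3D cryo-EM with uniform poses, no prior estimate is needed. We also prove that freezing the angle density at its true value can create local minima that are absent when it is learned. Our constants are not efficient in the resolution.

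## I. Introduction

In cryo-electron microscopy (cryo-EM), and in tomography of a moving object, projections are recorded at directions that are not observed. When the noise is too strong to estimate these directions one at a time, it is natural to search for an object whose simulated projections have the same distribution as the data. Maximum marginalized likelihood does this with the Kullback–Leibler divergence. CryoGAN [1] does it with the Wasserstein distance. UVTomo-GAN, proposed by Zehni and Zhao [2] for the 2D problem, also learns the distribution of the angles.

The guarantees in [1], [2] state that the object is recovered once the two distributions agree. They leave open whether training gets there. The experiments in [2] offer three hints. Training is more stable when low frequencies are fitted first. Expectation-maximization gets stuck less often when the assumed noise level is inflated. Finally, convergence can be harder when the true angle distribution is supplied than when it is learned. The first hint also underlies frequency marching [3], and adding noise to both inputs of a critic is a known way to stabilize adversarial training [4].

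Existing theory falls into two groups. The first recovers the object algebraically. Low-order moments of clean projections determine their directions [5]–[7]. For cryo-EM with uniform poses and enough radial shells, three moments of the noisy data determine a generic volume constructively [8]. These results do not address the losses that iterative methods minimize.

The second group, which is closest to this paper, studies the likelihood landscape under white noise. At high noise the likelihood reduces to a sequence of moment matching problems [9], [10], and smoothed Wasserstein distances are likewise governed by the first unmatched moment [11]. For finite groups without projection, Fan, Sun, Wang and Wu [9] proved that there are no spurious minimizers at low noise. At high noise they proved the same for some groups, but found spurious minimizers in multi-reference alignment. Fan, Lederman, Sun, Wang and Xu [12] extended the reduction to cryo-EM and found spurious minimizers in continuous multi-reference alignment. To our knowledge, no version of the likelihood or the Wasserstein loss has been shown to be free of spurious minimizers in 2D unknown view tomography or in cryo-EM.

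### A. Contributions

We use the noise profile as a design parameter. Unequal noise levels change the order in which the loss sees the moments of the projection distribution. We find an order, and coordinates for the object, in which each moment is affine in the unknowns that earlier moments have not yet determined. Moving straight toward the truth in these coordinates then decreases the loss.

The positive results below concern bounded sets of objects with nondegenerate first and second moments, at any finite resolution, with sufficiently strong added noise.

- **2D with a learned angle density.** The density is positive and bandlimited, and its first four harmonics are known coarsely. Then the truth is the only stationary point of either population loss, and projected gradient descent converges to it (Theorem 1). A bounded number of restarts removes the need for the coarse estimate (Corollary 1).
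- **3D cryo-EM with uniform poses.** The same conclusions hold with no prior estimate (Theorem 2).
- **Finite samples.** In both settings, all stationary points computed from $L$ projections lie within $O(L^{-1/2})$ of the truth, at a fixed resolution and noise profile.
- **Two obstructions in 2D.** Freezing the angle density at its true value can create many spurious minimizers. Also, no single continuous divergence is free of them for all nondegenerate images (Theorem 3).

Sections II and III describe the model and the method. Section IV states the results and Section V concludes. The proofs are in the Appendix.

## II. Projection Formation Model

Let $f\in L^2(\mathbb B_2)$ be an image on the unit disk. We observe $L$ independent projections $\mathcal P_\theta f$, with $\theta$ drawn from an unknown density $p$. Each is corrupted by white Gaussian noise of known level $\sigma\ge0$. Expanding a projection in the orthonormal Legendre polynomials $P_n$ gives

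$$y_n=t_n(\theta)+\sigma\xi_n,\qquad t_n(\theta)=\int f(\mathbf r)\,P_n(r_1\cos\theta+r_2\sin\theta)\,d\mathbf r,\tag{1}$$

with independent standard Gaussians $\xi_n$. We keep the degrees $n\le N$, where $N\ge3$ sets the resolution. The constant $t_0$ is proportional to the mass of $f$ and is obtained by averaging $y_0$. We treat it as known.

As in [2], the data are symmetrized by flips. Reflecting each projection with probability $1/2$ makes $p$ periodic with period $\pi$. We assume that, for some $B\ge4$,

$$2\pi p(\theta)=1+2\,\mathrm{Re}\sum_{k=1}^Bh_ke^{-2ik\theta},$$

and we write $h=(h_1,\dots,h_4)\in\mathbb C^4\cong\mathbb R^8$ for the first four harmonics.

In the 3D model, $f\in L^2(\mathbb B_3)$. The pose is a uniformly distributed matrix $P\in\mathbb R^{2\times3}$ with orthonormal rows. Let $Z_{n,j}$, $0\le j\le n$, be orthonormal polynomials on the unit disk, with $Z_{n,j}$ of degree $n$. Then (1) holds with the vectors

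$$t_n(P)=\Big(\int f(\mathbf r)\,Z_{n,j}(P\mathbf r)\,d\mathbf r\Big)_{j=0}^n .$$

The mass is again known. We do not model shifts or a contrast transfer function.

## III. Method

### A. Image Representation

In 2D, $t_n$ is a real trigonometric polynomial with frequencies $|k|\le n$, $k\equiv n \pmod 2$. These are the Helgason–Ludwig conditions, and they leave $n+1$ free coefficients. The list $(t_0,\dots,t_N)$ is in triangular linear bijection with the moments of $f$ up to order $N$. It therefore encodes the orthogonal projection of $f$ onto polynomials of degree at most $N$. Our unknown is $x=(c,p)$, with $c=(t_1,\dots,t_N)$. The true image need not be a polynomial.

Let $v=\int\mathbf r f$ and $Q=\int\mathbf r\mathbf r^Tf$. An image is *nondegenerate* if $v$ and $Qv$ are linearly independent. This is a generic condition of the kind used for uniqueness in [2], [7]. Applying an element of $\mathrm O(2)$ to both $f$ and $p$ does not change the distribution of the data. Every nondegenerate pair has exactly one representative in the *normal form*

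$$t_1=a\cos\theta,\qquad t_2=b_0+b_1\cos2\theta+b_2\sin2\theta,\qquad a,b_2>0.\tag{2}$$

A volume is *nondegenerate* if $v$, $Qv$ and $Q^2v$ are linearly independent. Gram–Schmidt applied to these vectors gives a unique representative under $\mathrm O(3)$ with

$$v=ae_1,\qquad Q=\begin{pmatrix}b_0&b_1&0\\ b_1&s+\tau&b_2\\0&b_2&s-\tau\end{pmatrix},\qquad a,b_1,b_2>0.\tag{3}$$

In 3D, the unknown $x$ consists of these six numbers and the moments of $f$ of orders $3,\dots,N$.

### B. Distribution matching with graded noise

Choose positive integer weights $w_n$ and a number $0<\epsilon<1$ with $\sigma\epsilon\le1/4$. Each measured or generated projection is replaced by

$$z_n=\epsilon^{w_n}y_n+\sqrt{1-\sigma^2\epsilon^{2w_n}}\;\xi_n',$$

with fresh standard Gaussian noise $\xi'_n$. Up to scale, this raises the noise in degree $n$ from $\sigma$ to $\epsilon^{-w_n}$. With $\Lambda=\mathrm{diag}(\epsilon^{w_n})$, we have $z=\Lambda t+\mathcal N(0,I)$.

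Let $q_x$ be the density of $z$ under the parameter $x$. Let $x_*$ be the true parameter in normal form, and put $q_*=q_{x_*}$. The two losses are

$$\mathcal L_{\rm W}(x)=\max_{\mathrm{Lip}(\mathcal D)\le1}\int\mathcal D\,(\widehat q-q_x),\qquad \mathcal L_{\rm ML}(x)=-\int\widehat q\,\log q_x .\tag{4}$$

The first is the Wasserstein-1 loss with an optimal critic $\mathcal D$. The second is the negative marginalized log-likelihood. For the *population* losses, $\widehat q=q_*$. For the *empirical* losses, $\widehat q$ is the density of $\frac1L\sum_{i=1}^L\mathcal N(\Lambda y^{(i)},I-\sigma^2\Lambda^2)$.

Training on a compact convex set $\Omega$ is the projected iteration

$$x_{k+1}=\Pi_\Omega(x_k-\gamma_kg_k),\qquad\gamma_k>0,\quad\sum_k\gamma_k=\infty,\quad\sum_k\gamma_k^2<\infty .\tag{5}$$

For $\mathcal L_{\rm ML}$, $g_k$ is the gradient at $x_k$. For $\mathcal L_{\rm W}$, it is the gradient of $-\int\mathcal D_kq_x$ at $x_k$, where $\mathcal D_k$ is an optimal critic. Either may be replaced by a conditionally unbiased estimate with uniformly bounded conditional variance.

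## IV. Analysis

### A. Notations

A point $x\in\Omega$ is *stationary* if the directional derivative satisfies $\mathcal L'(x;x'-x)\ge0$ for all $x'\in\Omega$. Every local minimizer is stationary, including those on the boundary. A local minimizer is *spurious* if it is not global.

Fix a conditioning constant $R\ge3$. In 2D, a pair $(c,p)$ in normal form is *$R$-admissible* if

$$1/R\le a\le R,\qquad b_2\ge1/R,\qquad\|t_n\|_\infty\le R\ \ (2\le n\le N),\qquad2\pi p\ge1/R .$$

Since $\|t_n\|_\infty\le\sqrt2\|f\|_{L^2}$, a nondegenerate image with a positive density is admissible for some $R$ that does not depend on $N$.

Let $\mathcal H_R$ be the compact set of vectors $h$ that arise from $\pi$-periodic probability measures dominating $d\theta/(2\pi R)$. For $h^\circ\in\mathcal H_R$, let $\mathbb E^\circ$ and $\mathrm{Var}^\circ$ denote the mean and variance under such a measure with harmonics $h^\circ$. Given $\kappa>0$, the 2D search set $\Omega(h^\circ)$ is defined by

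$$\begin{gathered}\tfrac1{2R}\le a\le2R,\qquad b_2\ge\tfrac1{2R},\qquad|\mathbb E^\circ t_2|\le2R,\qquad\mathrm{Var}^\circ t_2\le4R^2,\\ \|t_n\|_\infty\le R\ \ (n\ge3),\qquad p\ge0,\qquad|h-h^\circ|\le\kappa .\end{gathered}\tag{6}$$

Every $R$-admissible image is allowed in this set. Only the last constraint is local.

The 3D search set $\Omega_3$ is defined by

$$1/R\le a,b_1\le R,\qquad b_2\ge1/R,\qquad|b_0|,|s|\le R,\qquad\tau^2+b_2^2\le R^2,\tag{7}$$

together with the bound $R$ on the absolute value of each higher moment. Both search sets are compact and convex.

### B. Theoretical results

**Theorem 1 (2D, learned angle density).** *For every $R\ge3$ there is $\kappa=\kappa(R)>0$ with the following property. Let $N\ge3$ and $B\ge4$, and set*

$$w_1=1,\qquad w_2=2,\qquad w_3=\dots=w_N=2B+N,\qquad\ell=2B+2N+2 .$$

*There are $\epsilon_0,C>0$, depending only on $(R,N,B)$, for which the following holds. Let $x_*$ be $R$-admissible, and let $h^\circ\in\mathcal H_R$ satisfy $|h_*-h^\circ|\le\kappa/2$. Let $\sigma\ge0$ and $0<\epsilon\le\epsilon_0$ with $\sigma\epsilon\le1/4$. Then, for either loss in (4) on $\Omega=\Omega(h^\circ)$:*

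1. *$x_*$ is the only stationary point of the population loss.*
2. *For the population loss, (5) converges almost surely to $x_*$ from every $x_0\in\Omega$.*
3. *All stationary points of the empirical loss satisfy $|x-x_*|\le C\epsilon^{-\ell}e$, for a single random variable $e$ with $\mathbb Ee\le CL^{-1/2}$.*

The proof is in Appendices A and B. The initial image can be anywhere in the search set, and the harmonics $h_5,\dots,h_B$ are restricted only by $p\ge0$. The choice $h^\circ=0$ covers all admissible densities whose first four harmonics are small. Because $\kappa$ depends only on $R$, the general case follows.

**Corollary 1.** *There are $h^\circ_1,\dots,h^\circ_M$, depending only on $R$, with the following property. Let $x_*$ be any $R$-admissible parameter, and take the weights and $\epsilon$ as in Theorem 1. Run (5) for a population loss on each $\Omega(h_j^\circ)$, from arbitrary initial points. At each step, select an iterate with the smallest loss. The selected iterates converge almost surely to $x_*$.*

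The proof is in Appendix C. The number $M$ of runs is independent of $N$, $B$ and $\sigma$.

**Theorem 2 (cryo-EM, uniform poses).** *Let $R\ge3$ and $N\ge3$, and set*

$$w_1=1,\qquad w_2=3,\qquad w_3=\dots=w_N=26N,\qquad\ell=51N .$$

*There are $\epsilon_0,C>0$, depending only on $R$, $N$ and the mass, such that conclusions 1–3 of Theorem 1 hold on $\Omega_3$. They hold for either loss, every $x_*\in\Omega_3$, every $\sigma\ge0$, and every $0<\epsilon\le\epsilon_0$ with $\sigma\epsilon\le1/4$.*

The proof is in Appendix D. Every nondegenerate volume belongs to $\Omega_3$ for large enough $R$. At each finite resolution, such a volume is thus recovered up to rotation and reflection by descent on one fixed loss, with no initial model.

The last result shows why the density should be learned, and why the noise profile must depend on $R$.

**Theorem 3 (obstructions in 2D).**

*(a) Let $B\ge5$. Fix an $R$-admissible image, and take the weights and $\epsilon$ as in Theorem 1. There is an $R$-admissible density $p_*$ with $|h_*|\le\kappa/2$ for which the following holds. If $p$ is frozen at $p_*$ and $c$ ranges over all images, each population loss in (4) has at least $4B-2$ spurious local minimizers.*

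*(b) Let $N\ge5$. Let $\mathcal L(x;x_*)\ge0$ be any loss that is continuous in $(x,x_*)$ over all images and densities, degenerate images included. Suppose it vanishes exactly when $x$ and $x_*$ give the same law of $t$. Then there are $R$ and an $R$-admissible $x_*$ with uniform density such that $\mathcal L(\cdot\,;x_*)$ has at least $N-3$ spurious local minimizers on $\Omega(0)$.*

The proof is in Appendix E. In part (a), the frozen density fixes the frame, so the orientation of the image is one of the unknowns. For the same data and loss, Theorem 1 shows that learning the density on $\Omega(0)$ leaves no spurious minimizer. This makes rigorous the explanation by rotated copies suggested in [2]. Part (b) applies to the Wasserstein loss without added noise, and to the Kullback–Leibler divergence at any $\sigma>0$.

## V. Conclusion

For nondegenerate objects, a three-level noise profile removes the spurious stationary points of the Wasserstein loss and the likelihood on the search sets (6) and (7). In these settings, guarantees that were conditional on convergence become guarantees of convergence.

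Several limitations remain. The threshold $\epsilon_0$ is not explicit, and the factor $\epsilon^{-\ell}$ is large. We claim neither polynomial running time nor the optimal dependence on $\sigma$ obtained by moment methods [8]. We analyze an optimal critic and continuous angles, rather than the neural critic and Gumbel-Softmax relaxation of [2]. Nondegeneracy excludes symmetric objects and objects whose centroid is the center of rotation. We do not know whether the constraint on the first four harmonics can be removed in a single run, or whether Theorem 2 extends to a learned pose density.

## VI. Appendix

### A. From moments to losses

In both models, the clean vector $t$ and the density of the view are affine in $x$ and bounded on $\Omega$. For a multi-index $\alpha$, let $m_\alpha(x)=\mathbb E\,t^\alpha$. Let $w(\alpha)\ge|\alpha|$ be the sum of the weights of the factors of $t^\alpha$. Then $m_\alpha$ is a polynomial in $x$, and

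$$|\nabla m_\alpha|\le C^{|\alpha|+1}\quad\text{on }\Omega.\tag{8}$$

Constants $C$, $c$ and those in $O(\cdot)$ depend only on the quantities listed in the theorems. A constant $C_R$ depends only on $R$.

Fix $x\in\Omega$. For any quantity $G$, write $\Delta G=G(x)-G(x_*)$, and write $\dot G$ for its derivative at $x$ along a direction $V$. Put

$$E_k=\max_{w(\alpha)\le k}|\Delta m_\alpha|,\qquad r_\alpha=\dot m_\alpha+\Delta m_\alpha .$$

Thus $r_\alpha=0$ means that $m_\alpha$ moves straight toward its true value. Appendices B and D verify the following two conditions at every $x\in\Omega$.

**(C1)** $|\Delta x|\le CE_\ell$.

**(C2)** There is a direction $V$ in the tangent cone of $\Omega$ at $x$, with $|V|\le C|\Delta x|$, such that

$$|r_\alpha|\le CE_{w(\alpha)-1}+\delta\,\mathbf 1\{w(\alpha)=8\}\qquad\text{for }1\le w(\alpha)\le\ell .$$

Here $\delta=0$ in 3D, and $\delta=C_R\min(\kappa,E_8)E_8$ in 2D.

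Let $\varphi$ be the standard Gaussian density. We use a strong norm and a weak distance:

$$\|\mu\|_*=\|\mu/\varphi\|_{L^4(\varphi)},\qquad d=\sup\Big\{\int\mathcal D\,(q_x-q_*):|\mathcal D|\le1,\ \mathrm{Lip}(\mathcal D)\le1\Big\}.$$

The map $x\mapsto q_x$ is smooth in $\|\cdot\|_*$. Indeed, each derivative of $q_x/\varphi$ is bounded by a polynomial in $|z|$ times $e^{C|z|}$.

**Lemma 1.** *Assume (C1) and (C2). In 2D, let $\kappa$ be small enough in terms of $R$. Then, for $\epsilon\le\epsilon_0$, the function $\rho=\dot q_x+q_x-q_*$ satisfies*

$$|\Delta x|\le C\epsilon^{-\ell}d,\qquad\|\rho\|_*\le d/4 .\tag{9}$$

The second bound is a global analogue of the tangential cone condition of [13].

*Proof.* The generating function of the Hermite polynomials $H_\alpha$ gives

$$q_x=\varphi\sum_\alpha\epsilon^{w(\alpha)}m_\alpha(x)\,H_\alpha/\alpha!\,.$$

The same expansion holds for $q_x-q_*$ with coefficients $\Delta m_\alpha$, and for $\rho$ with coefficients $r_\alpha$. Gaussian hypercontractivity [14] gives $\|H_\alpha\|_{L^4(\varphi)}\le3^{|\alpha|/2}\sqrt{\alpha!}$. By (8), both $|\Delta m_\alpha|$ and $|r_\alpha|$ are at most $C^{|\alpha|+1}|\Delta x|$. The number of $\alpha$ of weight $j$ grows polynomially in $j$. Hence, for $k\le\ell$ and small $\epsilon$, the terms of weight greater than $k$ in either expansion have total norm at most

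$$C\epsilon^{k+1}|\Delta x| .\tag{10}$$

Let $A_k=\max_{w(\alpha)\le k}\epsilon^{w(\alpha)}|\Delta m_\alpha|$, so that $A_k\ge\epsilon^kE_k$. The finitely many $H_\beta$ with $w(\beta)\le k$ are linearly independent. So there are smooth compactly supported functions $\mathcal D_\alpha$ of the coordinates of weight at most $k$ such that

$$\int\mathcal D_\alpha H_\beta\,\varphi=\alpha!\,\mathbf 1\{\alpha=\beta\}\qquad\text{whenever }w(\alpha),w(\beta)\le k .$$

These functions are bounded and Lipschitz. Testing $q_x-q_*$ against them and using (10) gives

$$d\ge c_kA_k-C\epsilon^{k+1}|\Delta x| .\tag{11}$$

Here $c_k>0$ depends only on $k$ and on the weights that are at most $k$. In particular, $c_8$ is an absolute constant in 2D.

By (C1), $|\Delta x|\le C\epsilon^{-\ell}A_\ell$. Taking $k=\ell$ in (11) gives $d\ge cA_\ell$ for small $\epsilon$. This proves the first bound in (9).

For $w(\alpha)\le\ell$ we have $\epsilon^{w(\alpha)}E_{w(\alpha)-1}\le\epsilon A_\ell$. Together with (C2) and (10), this gives

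$$\|\rho\|_*\le C\epsilon d+C_1\epsilon^8\delta ,$$

where $C_1$ is an absolute constant in 2D. In 3D the proof is complete. In 2D there are two cases.

If $E_8\le\sqrt\epsilon$, then $\epsilon^8\delta\le C_R\sqrt\epsilon\,A_\ell\le C\sqrt\epsilon\,d$.

If $E_8>\sqrt\epsilon$, then (11) with $k=8$ gives $d\ge c_8\epsilon^8E_8-C\epsilon^9\ge c_8\epsilon^8E_8/2$ for small $\epsilon$. Hence $C_1\epsilon^8\delta\le2C_1C_R\kappa d/c_8$. This is at most $d/8$ when $\kappa$ is small in terms of $R$ alone.

In both cases, $\|\rho\|_*\le d/4$ for small $\epsilon$. ∎

**Lemma 2.** *If (9) holds at every $x\in\Omega$ and $\epsilon$ is small, then conclusions 1–3 of Theorem 1 hold.*

*Proof.* Let $e=\|\widehat q-q_*\|_*$, which is zero for the population losses. We have

$$\dot q_x=-(q_x-\widehat q)+(q_*-\widehat q)+\rho .\tag{12}$$

The directional derivatives of both losses are continuous in the direction. A stationary point therefore satisfies $\mathcal L'(x;V)\ge0$.

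*Wasserstein loss.* The Gaussian Poincaré inequality states that a 1-Lipschitz function has variance at most 1 under $\varphi$. Hence $\int\mathcal D\mu\le\|\mu\|_*$ whenever $\int\mu=0$ and $\mathrm{Lip}(\mathcal D)\le1$. In particular, $d\le\mathcal L_{\rm W}(x)+e$. Since $\mathcal L_{\rm W}$ is a norm of $q_x-\widehat q$, the triangle inequality and (12) give

$$\mathcal L_{\rm W}'(x;V)\le-\mathcal L_{\rm W}(x)+e+d/4\le-3d/4+2e .$$

So $d\le8e/3$ at a stationary point.

*Likelihood.* Let $\|\mu\|_x^2=\int\mu^2/q_x$. Since $|\Lambda t|\le C\epsilon$, we have $\varphi/q_x\le\exp(C\epsilon|z|+C\epsilon^2)$. Cauchy–Schwarz then gives

$$\|\mu\|_{L^1}\le\|\mu\|_x\le2\|\mu\|_*$$

for small $\epsilon$. Put $\chi=\|q_x-\widehat q\|_x$. Using $\int\dot q_x=0$ and (12),

$$\mathcal L_{\rm ML}'(x;V)=\int\frac{(q_x-\widehat q)\,\dot q_x}{q_x}\le\chi\,(-\chi+2e+d/2).$$

A stationary point has $\chi\le2e+d/2$. Since $d\le\|q_x-q_*\|_{L^1}\le\chi+2e$, it has $d\le8e$.

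For either loss, (9) now gives $|\Delta x|\le C\epsilon^{-\ell}e$ at every stationary point. This proves conclusion 1.

*Sampling error.* The density $\widehat q$ is an average of $L$ independent copies of a random Gaussian density $K$ with $\mathbb EK=q_*$. The fourth moment bound for a sum of independent centered variables gives $\mathbb Ee^4\le48L^{-2}\,\mathbb E\|K\|_*^4$. The quantity $\|K\|_*^4$ is a product over coordinates. A coordinate with mean $u$ and variance $1-s$ contributes

$$(1-s)^{-3/2}(1+3s)^{-1/2}\exp\big(6u^2/(1+3s)\big).$$

Given the view, the means $u$ are independent Gaussians with bounded expectations and variances $s\le1/16$. Since $12s\le3/4$, we get $\mathbb E\|K\|_*^4\le C$. This proves conclusion 3.

*Convergence.* We use the Moreau envelope argument of [15]. The function $\mathcal L_{\rm ML}$ has bounded first and second derivatives on $\Omega$. So do the functions $x\mapsto\int\mathcal D(q_*-q_x)$, uniformly over 1-Lipschitz $\mathcal D$. Hence there is $\beta>0$ such that the exact gradient $g$ used at $x$ satisfies

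$$\mathcal L(x')\ge\mathcal L(x)+\langle g,x'-x\rangle-\tfrac\beta2|x'-x|^2\qquad(x'\in\Omega).$$

Let $\mathcal M(x)=\min_{x'\in\Omega}\{\mathcal L(x')+\beta|x'-x|^2\}$, with minimizer $\bar x$. Then $\langle g,\bar x-x\rangle\le-\frac\beta2|\bar x-x|^2$. Using $\bar x_k$ as a competitor in $\mathcal M(x_{k+1})$ gives

$$\mathbb E[\mathcal M(x_{k+1})\mid\text{past}]\le\mathcal M(x_k)-\beta^2\gamma_k|\bar x_k-x_k|^2+\text{const}\cdot\gamma_k^2 .$$

By supermartingale convergence [16], almost surely $\mathcal M(x_k)$ converges and $\sum_k\gamma_k|\bar x_k-x_k|^2<\infty$. So along a subsequence, $x_k$ and $\bar x_k$ tend to a common limit $x_\infty$. This limit minimizes $\mathcal L+\beta|\cdot-x_\infty|^2$. It is therefore stationary and equals $x_*$. Thus $\mathcal M(x_k)\to\mathcal M(x_*)$. The continuous function $\mathcal M$ is minimized on $\Omega$ only at $x_*$, so $x_k\to x_*$. ∎

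To verify (C2), we repeatedly use the following consequence of the product rule. Suppose $m_\alpha=G_0(\mathbf a)+G(\mathbf a)\cdot\mathbf b$, where $G_0$ and $G$ are smooth and $\mathbf a(x)$, $\mathbf b(x)$ range over compact sets. Then

$$r_\alpha=O\big(|\dot{\mathbf a}|+|\Delta\mathbf a|+|\dot{\mathbf b}+\Delta\mathbf b|\big).\tag{13}$$

### B. Proof of Theorem 1

By Lemmas 1 and 2, it suffices to verify (C1) and (C2). We take $\kappa\le1/(8R)$, so every $h$ allowed by (6) lies in $\mathcal H_{2R}$. Write $c_{\rm low}=(a,b_0,b_1,b_2)$ and $\psi=2\theta$, and put

$$X=t_1^2=\tfrac12a^2(1+\cos\psi),\qquad Y=t_2=b_0+b_1\cos\psi+b_2\sin\psi .$$

The curve $\Gamma(\psi)=(X,Y)$ is an ellipse, and $(\cos\psi,\sin\psi)$ is an affine function of $(X,Y)$. So every trigonometric polynomial of degree $k$ in $\psi$ is a polynomial of degree at most $k$ in $(X,Y)$.

Monomials in $(t_1,t_2)$ with an odd power of $t_1$ have mean zero. The others are $X^iY^j$, of weight $2(i+j)$. We call $i+j$ the *degree* of the corresponding moment. Moments of degree at most 4 depend only on $(c_{\rm low},h)$, so all constants concerning them depend only on $R$.

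**Step 1: triangular coordinates.** Let $(1,\xi,\eta)$ be the Gram–Schmidt orthonormalization of $(1,\cos\psi,\sin\psi)$ in $L^2(p)$. Then

$$X=\mu_1+s_1\xi,\qquad Y=\mu_2+s_2\xi+s_3\eta,\qquad\mu_1,s_1,s_3>0 .$$

Define

$$u=(\mu_1,\mu_2),\qquad u'=\big(s_1s_2/\mu_1,\ s_2^2+s_3^2\big),$$

$$\Phi_2=s_1^2/\mu_1^2,\qquad\Phi_k=(\mathbb E\,\xi^i\eta^j)_{i+j=k}\quad(k=3,4).$$

The vector $\Phi=(\Phi_2,\Phi_3,\Phi_4)$ is a smooth function of $h$ alone. The map $(c_{\rm low},h)\mapsto(u,u',h)$ is a smooth change of coordinates.

The moments of degree 1 are $u$. Those of degree 2 are

$$\mathbb EX^2=\mu_1^2(1+\Phi_2),\qquad\mathbb EXY=\mu_1(\mu_2+u_1'),\qquad\mathbb EY^2=\mu_2^2+u_2' .$$

Consider the four blocks $u$, $(u',\Phi_2)$, $\Phi_3$ and $\Phi_4$. For $k\le4$, the moments of degree $k$ are an invertible affine function of the $k$th block, with coefficients smooth in the earlier blocks. For $k=3,4$, this holds because $(\xi,\eta)\mapsto(X,Y)$ is an invertible affine map determined by the first two blocks. Solving successively gives

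$$|\Delta(k\text{th block})|\le C_RE_{2k},\qquad k=1,\dots,4 .\tag{14}$$

**Step 2: two rank statements.** We claim that at each $h\in\mathcal H_{2R}$, the differential of $\Phi$ is injective, and that of $(\Phi_2,\Phi_3)$ is onto $\mathbb R^5$. By Step 1, it is equivalent to prove two facts about the moments as functions of $(c_{\rm low},h)$. Those of degrees 1 to 4 form an immersion, and those of degrees 1 to 3 form a submersion.

Let $p$ be a measure with harmonics $h$ that dominates a multiple of Lebesgue measure. In this step, $\delta$ denotes a variation. For a polynomial $g$ of degree at most 4,

$$\delta\,\mathbb Eg(\Gamma)=\int g(\Gamma)\,\delta p+\int\nabla g(\Gamma)\cdot\delta\Gamma\,dp ,$$

where $\delta p$ is any mean-zero trigonometric polynomial of degree at most 4 in $\psi$.

Let $F=0$ be the quadratic equation of the ellipse. Scale $F$ so that $\nabla F(\Gamma)=(-Y',X')$, where primes denote derivatives in $\psi$. For $g=FG$,

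$$\delta\,\mathbb Eg(\Gamma)=\int G(\Gamma)\,\nu\,dp,\qquad\nu=X'\,\delta Y-Y'\,\delta X .\tag{15}$$

The function $\nu$ is a trigonometric polynomial of degree at most 2 that vanishes at $\psi=\pi$. If $\nu\equiv0$, then $\nu(0)=-b_2\,\delta(a^2)$ gives $\delta X=0$, and then $\delta Y=0$. So $\delta c_{\rm low}\mapsto\nu$ is injective. By dimension, its image is the whole four-dimensional space of such polynomials.

For the immersion, suppose all moments of degree at most 4 have zero variation. Choose a quadratic $G$ with $G(\Gamma)=\nu$. Then (15) gives $\int\nu^2dp=0$, so $\delta c_{\rm low}=0$. Now $\delta p$ is orthogonal to all trigonometric polynomials of degree at most 4, so $\delta h=0$.

For the submersion, suppose $g$ has degree at most 3 and $\delta\,\mathbb Eg(\Gamma)=0$ for all variations. Varying $p$ shows that $g(\Gamma)$ is constant. Hence $g=\text{const}+FG$ with $G$ affine. Choose $\delta c_{\rm low}$ with $\nu=G(\Gamma)(1+\cos\psi)$. Then (15) forces $G=0$, so $g$ is constant. This proves the claim.

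Compactness and Taylor's formula now give two consequences, for $\kappa$ small in terms of $R$. First, $|\Delta h|\le C_R|\Delta\Phi|$. With (14), this gives

$$|\Delta h|+|\Delta c_{\rm low}|\le C_RE_8 .\tag{16}$$

Second, by correcting $-\Delta h$ with a bounded right inverse of the differential of $(\Phi_2,\Phi_3)$, we obtain a velocity $\dot h$ such that

$$\dot\Phi_2=-\Delta\Phi_2,\qquad\dot\Phi_3=-\Delta\Phi_3,\qquad|\dot h+\Delta h|+|\dot\Phi_4+\Delta\Phi_4|\le C_R|\Delta h|^2 .\tag{17}$$

**Step 3: condition (C1).** The function $e^{ik\psi}$ is a polynomial of degree $k$ in $(X,Y)$, with coefficients smooth in $c_{\rm low}$. Its mean is $h_k$. By (16),

$$|\Delta c_{\rm low}|+|\Delta p|\le CE_{2B}.\tag{18}$$

Let $n\ge3$. There is a polynomial $g$ of weight at most $n+2$, with coefficients $O(|\Delta t_n|)$, such that

$$g(t_1^*,t_2^*)=\cos^2\theta\;\Delta t_n(\theta).\tag{19}$$

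For even $n$, the right side has degree at most $n/2+1$ in $\psi$. For odd $n$, it is $t_1^*$ times a trigonometric polynomial of degree at most $(n+1)/2$ in $\psi$. Holding $g$ fixed, (18) gives

$$\Delta\,\mathbb E[t_n\,g(t_1,t_2)]=\int(\Delta t_n)^2\cos^2\theta\;p_*\,d\theta+O(|\Delta t_n|E_{2B}).$$

The left side is $O(|\Delta t_n|E_\ell)$, because $w_n+n+2\le\ell$. The integral is at least $c|\Delta t_n|^2$. Hence $|\Delta t_n|\le CE_\ell$, and (C1) follows.

**Step 4: the direction.** Define $V$ by (17) and

$$\dot u=-\Delta u,\qquad\dot u'=-\Delta u',\qquad\dot h_k=-\Delta h_k\ \ (k\ge5),\qquad\dot t_n=-\Delta t_n\ \ (n\ge3).$$

Then $|V|\le C|\Delta x|$. We check that $V$ respects the constraints (6).

For $n\ge3$ we have $t_n+\dot t_n=t_n^*$, which is feasible. Next, $p+\dot p$ differs from $p_*$ by at most $C_R\kappa^2$, in the first four harmonics only. Since $2\pi p_*\ge1/R$ and $|h_*-h^\circ|\le\kappa/2$, it is feasible for small $\kappa$. Convexity therefore handles these constraints.

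The velocity $\dot c_{\rm low}$ differs by at most $C_R\kappa$ from the velocity obtained by putting $h=h_*=h^\circ$ and $\dot h=0$. Along the latter, each of $a^2$, $\mathbb E^\circ t_2$ and $\mathrm{Var}^\circ t_2$ has derivative equal to its true value minus its current value. Moreover, $b_2^2$ is a fixed positive multiple of $u_2'-(u_1')^2/\Phi_2$, which is concave in $u'$. Its derivative is thus at least $(b_2^*)^2-b_2^2$.

The truth satisfies the first line of (6) with a margin depending only on $R$. Hence this reference velocity points strictly inward at every active constraint, with such a margin. For small $\kappa$, so does $\dot c_{\rm low}$.

**Step 5: condition (C2).** We apply (13) to four kinds of moments.

- *Degree $k\le3$.* Take $\mathbf b$ to be the $k$th block and $\mathbf a$ the earlier blocks. All these blocks move straight toward their true values. By (14), $r_\alpha=O(E_{2k-2})$.
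- *Degree 4.* The same argument and (17) give $|r_\alpha|\le CE_6+C_R|\Delta h|^2$. Since $|\Delta h|\le\min(2\kappa,C_RE_8)$, the last term has the form required of $\delta$.
- *Degree at least 5.* Take $\mathbf a=(c_{\rm low},h)$ and $\mathbf b=(h_5,\dots,h_B)$. By (16), $r_\alpha=O(E_8)$, while $w(\alpha)\ge10$.
- *Exactly one factor from $t_3,\dots,t_N$.* Take $\mathbf a=(c_{\rm low},p)$ and $\mathbf b=(t_3,\dots,t_N)$. By (18), $r_\alpha=O(E_{2B})$, while $w(\alpha)\ge2B+N$.

Moments with two or more such factors have weight at least $4B+2N>\ell$. This proves (C2) and the theorem. ∎

### C. Proof of Corollary 1

We first record a uniqueness statement that needs no closeness of the harmonics. It is a version of the argument of [2], [7].

**Lemma 3.** *Two 2D parameters in normal form that give the same law of $t$ are equal.*

*Proof.* A nonnegative trigonometric polynomial of integral 1 is positive almost everywhere. So the support of $(X,Y)$ is the whole ellipse. Its largest abscissa is $a^2$, and its two branches determine $b_0$, $b_1$ and $b_2>0$. Hence $e^{i\psi}$ is the same function of $(X,Y)$ for both parameters, and the densities agree. Finally, choose $g$ as in (19) for the difference of the two functions $t_n$. Comparing $\mathbb E[t_ng]$ gives $\int(\Delta t_n)^2\cos^2\theta\,p=0$. ∎

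Gaussian convolution is injective, so $q_x=q_*$ implies that the laws of $t$ agree. Let $h_1^\circ,\dots,h_M^\circ$ be a $\kappa/2$-net of $\mathcal H_R$. Theorem 1 applies to at least one run, so the smallest loss converges to $\mathcal L(x_*)$. By Lemma 3, $x_*$ is the only minimizer on the compact set $\bigcup_j\Omega(h_j^\circ)$. The selected iterates therefore converge to it. ∎

### D. Proof of Theorem 2

We verify (C1) and (C2) with $\delta=0$. Put $v_P=Pv$ and $Q_P=PQP^T$. By parity, $t_1$ is an invertible linear function of $v_P$, and $t_2$ is an invertible affine function of $Q_P$. We give $v$ and $v_P$ weight 1, and $Q$ and $Q_P$ weight 3. Write $x=(x_{\rm low},x_{\rm high})$, where $x_{\rm low}$ consists of the six numbers in (3).

**Step 1: triangular coordinates.** Put $\varrho=\tau^2+b_2^2$, and consider the blocks

$$u_1=a^2,\qquad u_2=(b_0,s),\qquad u_3=(b_1^2,\varrho),\qquad u_4=\tau .$$

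The first fundamental theorem for the orthogonal group [17] implies that every $\mathrm O(3)$-invariant polynomial in $(v,Q)$ is a polynomial in the quantities $\mathrm{tr}\,Q^i$ and $v^TQ^iv$. Those of weight at most 9 are the following.

| Weight | Invariant | Value in normal form |
|---|---|---|
| 2 | $v^Tv$ | $a^2$ |
| 3 | $\mathrm{tr}\,Q$ | $b_0+2s$ |
| 5 | $v^TQv$ | $a^2b_0$ |
| 6 | $\mathrm{tr}\,Q^2$ | $b_0^2+2s^2+2b_1^2+2\varrho$ |
| 8 | $v^TQ^2v$ | $a^2(b_0^2+b_1^2)$ |
| 9 | $\mathrm{tr}\,Q^3$ | $b_0^3+2s^3+6s\varrho+3b_1^2(b_0+s+\tau)$ |

A moment of $(t_1,t_2)$ of weight $k$ is an invariant polynomial of weight at most $k$. The table shows that it is affine in

- $u_1$, if $k\le2$;
- $u_2$, if $3\le k\le5$;
- $u_3$, if $6\le k\le8$;
- $u_4$, if $k=9$.

In each case the coefficients depend only on the earlier blocks.

Conversely, let $\omega$ be the first row of $P$, which is uniform on the sphere. By homogeneity, $\mathbb E(\omega\cdot v)^i(\omega^TQ\omega)^j$ is a positive multiple of the corresponding Gaussian expectation. Take

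$$(i,j)=(2,0),\ (0,1),\ (2,1),\ (0,2),\ (2,2),\ (0,3).$$

By Wick's formula [14], each expectation is a positive multiple of the invariant of weight $i+3j$, plus a polynomial in the invariants of smaller weight. Since $a,b_1\ge1/R$, solving successively gives

$$|\Delta u_1|\le CE_2,\qquad|\Delta u_2|\le CE_5,\qquad|\Delta u_3|\le CE_8,\qquad|\Delta u_4|\le CE_9 .\tag{20}$$

Since also $b_2\ge1/R$, we get $|\Delta x_{\rm low}|\le CE_9$.

**Step 2: the pose is a rational function of $(v_P,Q_P)$.** In this step, $(v,Q)$ has its true value and is treated as a constant. Complete the rows of $P$ to an orthonormal basis. In that basis, write

$$v=\begin{pmatrix}v_P\\v_0\end{pmatrix},\qquad Q=\begin{pmatrix}Q_P&k\\k^T&k_0\end{pmatrix},\qquad\tilde k=v_0k .$$

Expanding the invariants gives

$$\begin{aligned}v_0^2&=|v|^2-|v_P|^2,\qquad k_0=\mathrm{tr}\,Q-\mathrm{tr}\,Q_P,\qquad2|k|^2=\mathrm{tr}\,Q^2-\mathrm{tr}\,Q_P^2-k_0^2,\\ 2\,\tilde k\cdot v_P&=v^TQv-v_P^TQ_Pv_P-k_0v_0^2,\\ 2v_0^2\;\tilde k\cdot Q_Pv_P&=v_0^2\big(|Qv|^2-|Q_Pv_P|^2-v_0^2|k|^2\big)-(\tilde k\cdot v_P+k_0v_0^2)^2 .\end{aligned}$$

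These five quantities are polynomials in $(v_P,Q_P)$, of weights at most $2$, $3$, $6$, $5$ and $10$. Let $J=\det[v_P,\,Q_Pv_P]$. By Cramer's rule, $v_0^2J\tilde k$ is a polynomial of weight at most 11. Furthermore,

$$PQv=Q_Pv_P+\tilde k,\qquad PQ^2v=Q_P(PQv)+\tilde k\,(\tilde k\cdot v_P+k_0v_0^2)/v_0^2 .$$

Put $S=v_0^4J$, which has weight at most 9. The vectors $v$, $Qv$, $Q^2v$ form a basis. Hence the entries of $SP$ are polynomials in $(v_P,Q_P)$ of weight at most 16, with uniformly bounded coefficients.

We also have $S\ne0$ for almost every pose. Indeed, $v_0\ne0$ almost surely. The function $J$ is analytic on the connected space of poses, and it equals $a^2b_1$ when the rows of $P$ are $e_1$ and $e_2$.

**Step 3: condition (C1).** For $n\ge3$, let $T_{n,j}(P)$ be the change in $t_{n,j}(P)$ caused by $\Delta x_{\rm high}$ alone. It is linear in $\Delta x_{\rm high}$ and is a polynomial of degree at most $N$ in $P$. By Step 2,

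$$S^{2N}T_{n,j}=g_{n,j}(t_1^*,t_2^*),$$

where $g_{n,j}$ has weight at most $9N+16N=25N$ and coefficients $O(|\Delta x_{\rm high}|)$. Holding these polynomials fixed,

$$\sum_{n,j}\Delta\,\mathbb E[t_{n,j}\,g_{n,j}(t_1,t_2)]=\sum_{n,j}\mathbb E\big[S^{2N}T_{n,j}^2\big]+O(|\Delta x_{\rm high}|E_9).$$

The left side is $O(|\Delta x_{\rm high}|E_\ell)$, since $\ell=26N+25N$.

The sum on the right is a positive definite quadratic form in $\Delta x_{\rm high}$. To see this, suppose it vanishes. Then all $T_{n,j}$ vanish identically. So the change in $\int f(\mathbf r)(\omega\cdot\mathbf r)^nd\mathbf r$ is zero for every unit vector $\omega$ and every $3\le n\le N$, which forces $\Delta x_{\rm high}=0$. By compactness, the form is bounded below uniformly in $x_*$. Hence $|\Delta x_{\rm high}|\le CE_\ell$, and (C1) holds.

**Step 4: condition (C2).** The set $\Omega_3$ is also convex in the coordinates $(u_1,\dots,u_4,x_{\rm high})$. In these coordinates, its only nonlinear constraint is $\varrho-\tau^2\ge R^{-2}$. Let $V$ be the initial velocity of the segment from $x$ to $x_*$ in these coordinates. Then $V$ lies in the tangent cone, $|V|\le C|\Delta x|$, and every block moves straight toward its true value.

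For moments of weight at most 9, Step 1 with (13) and (20) gives $r_\alpha=O(E_{w(\alpha)-1})$. Every other moment of weight at most $\ell$ has at most one factor of degree $n\ge3$, because $2\cdot26N>\ell$. Such a moment is affine in $x_{\rm high}$. Applying (13) with $\mathbf a=x_{\rm low}$ gives $r_\alpha=O(E_9)$, while $w(\alpha)\ge10$. This proves (C2), and Lemmas 1 and 2 complete the proof. ∎

### E. Proof of Theorem 3

**(a)** Subtract its minimum value from each loss. For $0\le\eta\le1/12$, let the true density be

$$2\pi p_\eta(\theta)=1+\tfrac12\cos2B\theta+\eta\,(\cos2\theta+\sin4\theta).$$

It is $R$-admissible, and $|h|\le\kappa/2$ for small $\eta$. The loss with $p$ frozen at $p_\eta$ is continuous in $(c,\eta)$. By Lemma 3, it vanishes at a nondegenerate $c$ exactly when $c=Uc_*$ for some $U\in\mathrm O(2)$ that preserves $p_\eta$.

For $\eta=0$, these $U$ form a dihedral group of order $4B$. The images $Uc_*$ are distinct, because a nondegenerate image has no symmetry. Choose small disjoint closed balls around them that contain only nondegenerate images. At $\eta=0$, the loss is zero at each center and positive on each boundary. For small $\eta>0$, its minimum over each ball is therefore attained in the interior, at a local minimizer.

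For $\eta>0$, only $U=\pm I$ preserve $p_\eta$. Hence $4B-2$ of these local minimizers have positive loss.

**(b)** Let $x_\eta$ have uniform density and

$$t_1=\eta\cos\theta,\qquad t_2=\eta\sin2\theta,\qquad t_{N-2}+it_N=e^{i(N-2)\theta},$$

with all other $t_n$ equal to zero. For $0<\eta\le1/3$, it is $R$-admissible with $R=1/\eta$.

Consider the zeros of $\mathcal L(\cdot\,;x_0)$. At such a zero, the density is positive almost everywhere. So $|t_{N-2}+it_N|\equiv1$, and all other $t_n$ vanish. A trigonometric polynomial of modulus one is a unimodular constant times $e^{ik\theta}$. The zero set is therefore a finite union of disjoint compact sets $\mathcal Z_k$, indexed by $k$.

For every $k\equiv N\pmod2$ with $0<|k|\le N-2$, the set $\mathcal Z_k$ contains the point with uniform density and $t_{N-2}+it_N=e^{ik\theta}$. There are at least $N-2$ such $k$.

Choose disjoint compact neighborhoods $\mathcal U_k$ of the sets $\mathcal Z_k$ in the space of all images and densities. On their boundaries, $\mathcal L(\cdot\,;x_0)\ge2\lambda$ for some $\lambda>0$. For small $\eta$, we then have $\mathcal L(\cdot\,;x_\eta)\ge\lambda$ there.

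Now give the above point of $\mathcal Z_k$ the same $t_1$ and $t_2$ as $x_\eta$. For small $\eta$, the resulting point lies in $\mathcal U_k\cap\Omega(0)$ and has loss less than $\lambda$. The minimum of $\mathcal L(\cdot\,;x_\eta)$ over $\mathcal U_k\cap\Omega(0)$ is thus attained away from the boundary of $\mathcal U_k$, at a local minimizer on $\Omega(0)$. By Lemma 3, at most one of these minimizers is global. ∎
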